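# Wide Variational Bayes Neural Networks: Exact Posterior Contraction and Classification Beyond the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks are commonly fitted by mean-field variational inference, often with far more hidden nodes than the problem needs. For single layer classifiers with Gaussian priors, the available theory bounds the squared Hellinger risk by a quantity of order at least $k_n\log n/n$, where $k_n$ is the number of nodes. This paper determines the actual effect of the width when the prior variances are bounded. The variational posterior is consistent if and only if $k_n=o(n)$. When the width dominates the cost of approximating the truth, its squared Hellinger risk is asymptotic to $k_n/(8n)$. The variational classifier survives the failure of the posterior. With $p\ge2$ predictors, it is consistent for $k_n=n^a$ whenever $0<a<1+2/p$. It attains the minimax rate over Hölder classes, up to logarithms, at a width for which the variational posterior is inconsistent. For $p\ge4$, the exponent $1+2/p$ marks the onset of interpolation of the training labels.

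*Key Words: Hellinger neighborhood; Interpolation threshold; Mean-field family; Minimax rate; Overparameterization.*

## 1 Introduction

Variational inference replaces the posterior of a Bayesian neural network by its best approximation in a tractable family. Its simplest form uses independent normal priors and independent normal variational factors. The number of hidden nodes is usually chosen generously, so it is important to know what the surplus nodes cost.

Bhattacharya, Liu and Maiti (2020) studied this procedure for binary classification with $k_n\sim n^a$ sigmoid nodes. They proved that the variational posterior is consistent if $0<a<1$. Under an approximation condition, they obtained contraction at the rate $\epsilon_n=n^{-\delta/2}$ for $\delta<1-a$, and an excess classification risk of order $\epsilon_n^{2/3}$. Regression is treated in Bhattacharya and Maiti (2021), and deep classifiers in Bhattacharya, Liu and Maiti (2024).

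The general theory of Zhang and Gao (2020), Alquier and Ridgway (2020) and Yang, Pati and Bhattacharya (2020) bounds variational risk through the optimal value of the variational objective. Here that method gives a squared rate $k_n\log n/n$ plus approximation terms, for the posterior and the classifier alike. Near-minimax rates are known for other procedures. These use sparsity priors (Chérief-Abdellatif 2020; Bai, Song and Cheng 2020; Mai 2025), aggregation over architectures (Ohn and Lin 2024), or rescaled heavy-tailed priors with a tempered likelihood, which permit very large widths (Castillo and Egels 2025). Kong and Kim (2025) treat Gaussian priors for the exact posterior.

Other work describes the deficiencies of mean-field inference in large models. Nakajima and Watanabe (2007) analyze redundant linear networks, and Trippe and Turner (2018) observe the pruning of surplus nodes. Coker et al. (2022) show that, under a width-dependent output scaling, the variational posterior of a very wide network ignores the data. Huix et al. (2022) identify the ratio of observations to nodes as the natural weight of the Kullback-Leibler (KL) term. Odgers et al. (2026) show in linear models that factorization can inflate predictive variance. To our knowledge, neither the exact contraction rate of the unmodified Gaussian procedure nor its risk for $k_n\ge n$ has been established. *For priors with bounded variances, our contributions are as follows.*

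First, we show that $k_n=o(n)$ is necessary and sufficient for consistency of the variational posterior.

Second, we remove the logarithm from the width term of the contraction rate, prove a matching lower bound, and find the exact constant $1/8$.

Third, we show that the classifier is not subject to this lower bound. It remains consistent with polynomially more nodes than observations. With the standard normal prior and no tempering, a suitable width larger than $n$ makes it minimax up to logarithms.

Section 2 describes the model and Section 3 the variational procedure. Section 4 states the results and outlines their proofs. Section 5 discusses their limits, and the appendix contains the full proofs.

## 2 The Neural Network Classifier and Likelihoods

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. The feature $X$ has an arbitrary distribution $P_X$ on $[0,1]^p$, with $p$ fixed, and
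$$P(Y=1\mid X=x)=f_0(x)=\sigma(\eta_0(x)),\qquad \sigma(z)=e^z/(1+e^z),$$
where $\eta_0$ is continuous. The misclassification probability $R(\cdot)$ is minimized by $C^{\rm Bayes}=1\{f_0\ge1/2\}$.

With $\tilde x=(1,x)$ and $\gamma_j\in\mathbb R^{p+1}$, a network with $k_n$ nodes is
$$\eta_\theta(x)=\beta_0+\sum_{j=1}^{k_n}\beta_j\sigma(\gamma_j^\top\tilde x).$$
Put $b(z)=\log(1+e^z)$. The conditional density and the likelihood are
$$\ell_\theta(y,x)=\exp\{y\eta_\theta(x)-b(\eta_\theta(x))\},\qquad L(\theta)=\prod_{i=1}^n\ell_\theta(y_i,x_i).$$
Their counterparts under $\eta_0$ are $\ell_0$ and $L_0$. For functions, $\|\cdot\|_2$ is the $L^2(P_X)$ norm and $\|\cdot\|_n$ its empirical version. For vectors, $\|\cdot\|$ is the Euclidean norm.

## 3 Bayesian Inference with a Variational Posterior

### 3.1 Prior choice

Under the prior $\Pi$, the coordinates of $\theta$ are independent normals with mean vector $\mu_n$. We use two conditions, in which $c$ and $C$ are positive constants.

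**(A)** All prior standard deviations lie in $[c,Cn]$, and $\|\mu_n\|^2=o(n)$.

**(B)** All prior standard deviations lie in $[c,C]$, and $\|\mu_n\|^2=o(n)$.

Condition (A) is that of Bhattacharya, Liu and Maiti (2020). Condition (B) includes the standard normal prior used in their numerical study.

### 3.2 Variational inference

Let $\mathcal Q_n$ be the family of nondegenerate normal laws for $\theta$ with diagonal covariance. The variational posterior $\pi^*$ minimizes the KL divergence to the posterior over $\mathcal Q_n$. Equivalently, it minimizes
$$F(q)=-E_q\log L(\theta)+d_{\rm KL}(q,\Pi).$$
A minimizer exists because $F$ is continuous and coercive in the means and log-variances. Our results apply to any measurable choice of minimizer.

### 3.3 Classification using the variational posterior

As in Bhattacharya, Liu and Maiti (2020), set
$$\hat f(x)=\int\sigma(\eta_\theta(x))\,d\pi^*(\theta),\qquad \hat C(x)=1\{\hat f(x)\ge1/2\}.$$
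The usual plug-in inequality gives
$$0\le R(\hat C)-R(C^{\rm Bayes})\le2\|\hat f-f_0\|_2. \tag{1}$$

## 4 Theoretical Properties: Posterior and Classification Consistency

Define
$$d_{\rm H}^2(\ell_0,\ell_\theta)=\frac12\int\sum_{y\in\{0,1\}}\big(\sqrt{\ell_0}-\sqrt{\ell_\theta}\big)^2dP_X,$$
$$\mathcal U_\varepsilon=\{\theta:d_{\rm H}(\ell_0,\ell_\theta)<\varepsilon\},\qquad D_n=\int d_{\rm H}^2(\ell_0,\ell_\theta)\,d\pi^*(\theta).$$
The symbols $O_P$ and $o_P$ refer to the true distribution of the data. "With high probability" means with probability tending to one.

### 4.1 Posterior consistency and its implications

**Theorem 4.1.** *Suppose (B) holds and $k_n\to\infty$. Then $\pi^*(\mathcal U_\varepsilon^c)=o_P(1)$ for every $\varepsilon>0$ if and only if $k_n=o(n)$.*

For the rate, let $t_n$ be any deterministic parameter vector of a network with $r_n\le k_n$ nodes, and put
$$\rho_n^2=\|\eta_0-\eta_{t_n}\|_2^2+\frac{(r_n+1)\log n+\|t_n\|^2+\|\mu_n\|^2}{n}.$$

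**Theorem 4.2.** *There is a constant $C_1$ for which the following hold.*

1. *Under (A), $D_n=O_P(\rho_n^2+k_n\log n/n)$.*
2. *Under (B), $D_n=O_P\big(\rho_n^2+k_n/n+(\log n)^{C_1}/n\big)$.*
3. *Under (B), suppose $k_n=o(n)$ and $n\rho_n^2+(\log n)^{C_1}=o(k_n)$. Then*
$$D_n=(1+o_P(1))\frac{k_n}{8n},$$
*and $\pi^*(\mathcal U_{\epsilon_n})=o_P(1)$ whenever $\epsilon_n=o(\sqrt{k_n/n})$.*

Part 1 is what the existing method yields, and it is included for comparison. By Markov's inequality, it contains both posterior theorems of Bhattacharya, Liu and Maiti (2020). Parts 2 and 3 are the new statements.

For example, let $\mu_n=0$, let $\eta_0$ be a finite network, and let $k_n\sim n^a$ with $0<a<1$. The contraction rate is then exactly $n^{-(1-a)/2}$. The constant $1/8$ does not depend on the dimension, the truth or the prior variances.

### 4.2 Discussion of the proof

The usual proof compares $\pi^*$ with a fixed member of $\mathcal Q_n$ and discards $d_{\rm KL}(\pi^*,\Pi)$. This cannot give part 2. Under the conditions of part 3, most output weights have variational variance of order $1/n$, so the discarded term is of order $k_n\log n$.

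We instead build competitors from $\pi^*$ itself, so that this term cancels. The first competitor rescales the standard deviations of the output weights. Let $v_*$ be the measure of output variance given in Definition 6.2. For $k_n\le n$, the comparison gives
$$\boxed{\,2nD_n\le\frac{k_n}{2}\log_+\frac{nv_*}{k_n}+O_P\big(k_n+n\rho_n^2+(\log n)^{C_1}\big)\,}$$
Since $v_*\le CD_n$ with high probability, this inequality bounds $D_n$.

The second competitor changes the mean of the network while preserving the effect of its noise. We find a variance function $v(x)$ such that $N(0,v(x))$ noise increases the loss no more than the noise of $\pi^*$ does, and no less than the noise of the competitor does. The variational mean is therefore an approximate penalized estimator for the loss
$$E\,b\big(z+\sqrt{v(x)}\,\xi\big)-yz,\qquad \xi\sim N(0,1).$$
The derivative of this loss in $z$ is a predictive probability minus $y$. Hence the mean compensates for the noise, and $\hat f$ can be accurate when individual draws from $\pi^*$ are not.

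For $k_n>n$, both the noise and the loss per observation have size $k_n/n$. This weakens the prior penalty on the inner weights by the same factor, which explains why the extra width can improve the rate.

### 4.3 Classification consistency

Let $\bar p=\max(p,2)$ and $S_n=\max(1,k_n/n)$.

**Theorem 4.3.** *Suppose (B) holds, $k_n\to\infty$, and $k_n\le n^a$ for some $a<1+2/\bar p$. Then, for every continuous $\eta_0$,*
$$\|\hat f-f_0\|_2+\|\hat f-f_0\|_n=o_P(1),\qquad R(\hat C)-R(C^{\rm Bayes})=o_P(1).$$

**Theorem 4.4.** *Suppose in addition that $\eta_0$ belongs to the Hölder space $C^\alpha([0,1]^p)$, where $\alpha>0$, and $\alpha\ge1/2$ if $p\le2$. With high probability, uniformly over Hölder balls,*
$$\|\hat f-f_0\|_2^2\le(\log n)^C\left\{k_n^{-2\alpha/p}+(nS_n)^{-\frac{2\alpha}{2\alpha+p+2}}+\frac{S_n^{\bar p/2}}{n}+\frac{\|\mu_n\|^2}{nS_n}\right\}.$$

For $\mu_n=0$, the bound has the same order at all widths between $n^{p/(2\alpha+p+2)}$ and $n$. It improves when the width first exceeds $n$.

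**Corollary 4.5.** *Under the conditions of Theorem 4.4, let $p\ge2$, $\mu_n=0$ and $k_n\sim n^{1+2/(2\alpha+p)}$. The variational posterior is inconsistent, but with high probability*
$$R(\hat C)-R(C^{\rm Bayes})\le2\|\hat f-f_0\|_2\le n^{-\alpha/(2\alpha+p)}(\log n)^C.$$

Without the logarithm, this is the minimax rate both for estimating $f_0$ and for classification with no margin condition (Yang 1999).

Under Theorem 4.3, the mean absolute training residual tends to $2E[f_0(X)(1-f_0(X))]>0$. The next result shows that this ceases to hold at the exponent $1+2/p$.

**Theorem 4.6.** *Suppose (B) holds, $P_X$ is uniform, $p\ge4$, and $k_n\sim n^a$ with $1+2/p<a<2$. Then*
$$\frac1n\sum_{i=1}^n|y_i-\hat f(x_i)|=o_P(1).$$

## 5 Discussion and Conclusion

The variational posterior and its classifier respond differently to surplus nodes. Under the conditions of Theorem 4.2(3), the spread of the posterior is determined by the width, and it can exceed the error of $\hat f$ by a power of $n$. It should therefore not be read as a measure of that error.

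The sharp results require bounded prior variances and concern global minimizers of the objective. The width in Corollary 4.5 depends on $\alpha$. For $p\ge4$, Theorem 4.6 shows that the exponent in Theorem 4.3 is optimal for estimating $f_0$ at the design points. We have not determined whether the test error remains consistent beyond it.

## 6 Appendix

### 6.1 Definitions

Write $k=k_n$, $S=S_n$, $\mu=\mu_n$, $\Lambda=\log n$ and $e_i=y_i-f_0(x_i)$. The constants $c,C>0$ may change between occurrences. They do not depend on $n$ or the data, and $n$ is taken large.

A quantity is *polynomially bounded* if it is at most $n^A$ for a fixed $A$. For a network, this refers to both its width and its parameters. An error is *negligible* if, for any prescribed $A'$, it can be made at most $n^{-A'}$ by enlarging constants.

The variables $\xi,\xi_j$ are standard normal. The variable $Z$ is standard logistic, with characteristic function $\chi(\tau)=\pi\tau/\sinh(\pi\tau)$.

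**Definition 6.1.** Put
$$\Gamma(z,v)=Eb(z+\sqrt v\,\xi),\qquad G=\partial_z\Gamma,\qquad \mathcal L_v(y,z)=\Gamma(z,v)-yz.$$
Write $U\succeq U'$ if $Eb(z+U)\ge Eb(z+U')$ for every real $z$. By conditioning, this order is preserved under sums of independent variables.

**Definition 6.2.** Let $E_*$ denote expectation under $\pi^*$, and abbreviate $\eta_\theta$ to $\eta$. Under $\pi^*$, write $\beta_j=m_j+s_j\xi_j$. Let $\zeta_j$ be the prior standard deviation of $\beta_j$. Set $\psi_0=1$, $\psi_j(x)=\sigma(\gamma_j^\top\tilde x)$, and
$$u=E_*\eta,\qquad \mathcal E=-E_*\log L(\theta),\qquad M=E_*\|\theta\|^2,\qquad w_j=E_*\|\gamma_j\|^2,$$
$$a_j=s_j\sigma(-\|E_*\gamma_j\|_1),\qquad v_*=\sum_{j=1}^ka_j^2,\qquad V(x)=\sum_{j=0}^ks_j^2\psi_j(x)^2.$$
Given the $\gamma_j$, the variable $\eta(x)$ is normal with variance $V(x)$.

**Definition 6.3.** For $0<\lambda\le1/2$, and with $\eta_0=\eta_0(x)$, let
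$$\varrho_\lambda(x,h)=\lambda^{-1}\Big[1-\exp\big\{b(\eta_0+\lambda h)-(1-\lambda)b(\eta_0)-\lambda b(\eta_0+h)\big\}\Big].$$
The exponential is the conditional mean of the $\lambda$th power of the likelihood ratio of $\eta_0+h$ to $\eta_0$. Consequently, $\varrho_\lambda$ is 1-Lipschitz in $h$ and nonincreasing in $\lambda$. Boundedness of $\eta_0$ and Taylor expansion give, uniformly in $x$ and $\lambda$,
$$\varrho_\lambda\ge\varrho_{1/2}\asymp\min(1,h^2),\qquad \varrho_\lambda=\tfrac{1-\lambda}{2}\sigma'(\eta_0)h^2+O(|h|^3)\quad(|h|\le1). \tag{2}$$
Put $K_\lambda(\theta)=\int\varrho_\lambda(x,\eta_\theta-\eta_0)\,dP_X$, so that $K_{1/2}=2d_{\rm H}^2$.

**Definition 6.4.** To *pin* $\beta_0$ and the first $r$ nodes at a polynomially bounded network $t$ is to give them means $t$ and standard deviations $n^{-A'}$. For large $A'$, the expected negative log-likelihood then differs by at most one from its value with these parameters fixed at $t$.

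For a coordinate with prior $N(\mu',\zeta^2)$, the KL divergence of $N(m,s^2)$ is
$$\frac{(m-\mu')^2+s^2}{2\zeta^2}-\frac12+\log\frac\zeta s\ \ge\ \frac{m^2+s^2}{4\zeta^2}-C\mu'^2-\frac12. \tag{3}$$
Under (A), the pinned coordinates therefore contribute at most $C\,\mathcal P(t)$ to the divergence, where
$$\mathcal P(t)=(r+1)\Lambda+\|t\|^2+\|\mu\|^2.$$
If $k$ is polynomially bounded, pinning every parameter at zero gives $F(\pi^*)\le C(n+k\Lambda)$. By (3), $M$ is then polynomially bounded under (A), and under (B),
$$M\le C(n+k\Lambda). \tag{4}$$

### 6.2 Lemmas

We use the following classical fact.

**Polynomial approximation.** Let $g$ be holomorphic and bounded by one where each variable $z_l$ is within distance $1/W_l$ of $[0,1]$. Suppose the $W_l\ge1$ are polynomially bounded. Then truncating the Chebyshev series of $g$ at degree $CW_l\Lambda$ in each $z_l$ gives negligible uniform error on the cube.

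Indeed, Bernstein's estimate in each variable bounds the coefficient with index $(i_l)$ by $C\prod_l(1+c/W_l)^{-i_l}$ (Trefethen 2013, Theorem 8.1). Note that $\sigma$ is holomorphic and bounded by one on $|\operatorname{Im}z|\le\pi/2$.

**Lemma 6.5.** *Consider the functions $E_q\eta_\theta$, where $q$ is a product of possibly degenerate normals, and where $k$ and the parameters of $q$ are polynomially bounded. Let $H$ denote the logarithm of the covering number at uniform distance $n^{-2}$.*

1. *The whole class has $H\le Ck\Lambda$.*
2. *For polynomially bounded $W\ge1$, the subclass with at most $\nu$ nodes satisfying $E_q\|\gamma_j\|^2>W^2$ has $H\le W^p\Lambda^C+C\nu\Lambda$.*
3. *For polynomially bounded $Q\ge1$, the subclass with $E_q\|\theta\|^2\le Q$ has*
$$H\le\min\big\{\Lambda^C+CQ/\Lambda,\ Q^{p/(p+2)}\Lambda^C\big\}.$$

*Proof.* The contribution of a node is Lipschitz in its variational parameters, with a polynomially bounded constant. Discretizing these parameters costs $C\Lambda$ per node, which proves part 1.

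If $E_q\|\gamma_j\|^2\le W^2$, then $\|\gamma_j\|_1\le CW\sqrt\Lambda$ outside an event of negligible probability. Hence the sum of all such nodes and the intercept is negligibly close to a polynomial of degree $CW\Lambda^{3/2}$ in each variable. This polynomial has polynomially bounded supremum norm and lies in a space of dimension at most $W^p\Lambda^C$. Covering a ball of that space and discretizing the other $\nu$ nodes proves part 2.

For part 3, use $\nu\le Q/W^2$ with $W=\Lambda$ and with $W=Q^{1/(p+2)}$. ∎

The next lemma is a standard likelihood ratio bound in the manner of Wong and Shen (1995).

**Lemma 6.6.** *Suppose (A) holds, $k\le n$, and $\lambda\in(0,1/2]$ is deterministic. With high probability,*
$$\mathcal E+\log L_0\ge nE_*K_\lambda-\frac C\lambda\min\{k\Lambda,\ M/\Lambda+\Lambda^C\}.$$

*Proof.* For fixed $\theta$, we have $E(L(\theta)/L_0)^\lambda\le e^{-n\lambda K_\lambda(\theta)}$. Thus
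$$\log(L_0/L(\theta))\ge nK_\lambda(\theta)-z/\lambda$$
with probability at least $1-e^{-z}$. Both $\log L$ and $nK_\lambda$ are $n$-Lipschitz in the uniform norm of the network.

Apply this bound to the nets of Lemma 6.5(1) and (3), with $Q$ ranging over powers of two and $z=H+\Lambda$. With high probability, simultaneously for $\|\theta\|\le n^A$,
$$\log(L_0/L(\theta))\ge nK_\lambda(\theta)-\frac C\lambda\min\{k\Lambda,\ \|\theta\|^2/\Lambda+\Lambda^C\}.$$
The complement of this ball has $\pi^*$-probability at most $Mn^{-2A}\le1/n$ for large $A$. On it, $\log(L_0/L(\theta))\ge-Cn$ and $K_\lambda\le1/\lambda$. Integrating against $\pi^*$ completes the proof. ∎

**Lemma 6.7.** *Under (B), the following hold for every $k$ and every data set.*

1. *For each $j\ge0$,*
$$s_j^{-2}=\zeta_j^{-2}+\sum_iE_*[\sigma'(\eta(x_i))\psi_j(x_i)^2]. \tag{5}$$
*In particular, $c/n\le s_j^2\le C$.*
2. *For fixed $x$, $s_j^2\psi_j(x)^2\ge a_j^2I_j$ for $j\ge1$, where the $I_j$ are independent Bernoulli$(1/2)$ variables under $\pi^*$. Moreover,*
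$$E_*|\eta(x)-u(x)|\ge c\sqrt{v_*},\qquad D_n\ge c\min(1,v_*).$$
3. *Suppose $M\le Kk$, and let $s_-=\min_js_j$. At least $k/2$ nodes satisfy $a_j\ge c_Ks_-$, and the density of $\eta(x)$ is at most $C_K/(s_-\sqrt k)$.*

*Proof.* Equation (5) is $\partial F/\partial s_j=0$ after Gaussian integration by parts.

For part 2, take $I_j=1\{(\gamma_j-E_*\gamma_j)^\top\tilde x\ge0\}$. By symmetry, $V(x)\ge v_*/2$ with probability at least $1/2$. A normal variable is at least one standard deviation away from any given point with probability at least $0.3$. Together with (2), this gives both inequalities.

For part 3, at least $k/2$ nodes have $w_j\le2K$. Hence $V(x)\ge c_Ks_-^2(1+N)$, where $N$ is binomial with parameters $\lceil k/2\rceil$ and $1/2$. The density is at most $E_*(2\pi V(x))^{-1/2}$, and $E(1+N)^{-1}\le4/k$. ∎

The following lemma allows a Lindeberg replacement of the nodes by Gaussian variables, with inequalities in place of error terms.

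**Lemma 6.8.** *There are absolute constants $s_*,C_0>0$, with $C_0s_*^2\le1/2$, having the following property. Let $\psi\in[0,1]$ be independent of $\xi$. Let $m\in\mathbb R$, $0<s\le s_*$ and $\kappa=1-C_0s^2$. Then*
$$(m+s\xi)\psi-mE\psi\ \succeq\ N(0,\kappa s^2E\psi^2)\ \succeq\ \kappa s\xi\psi.$$

*Proof.* Fix $z$ and put $b_2=b''(z)$. We have $|b'''|\le b''$ and $|b''''|\le b''$. In particular, $e^{-|h|}\le b''(z+h)/b_2\le e^{|h|}$. The heat equation now gives
$$\Gamma(z,v)=b(z)+b_2v/2+O(b_2v^2),\qquad0\le v\le1, \tag{6}$$
with an absolute implied constant.

Let $g(m)=Eb(z+s\xi\psi+m(\psi-E\psi))$, and assume $s\le1$. This function is convex, and $g''\ge cb_2\operatorname{Var}\psi$ on $[-1,1]$. Also, $g'(0)=\operatorname{Cov}(h(\psi),\psi)$, where $h(y)=E\sigma(z+s\xi y)$. For $y\in[0,1]$,
$$|h'(y)|=s^2y\,|Eb'''(z+s\xi y)|\le Cb_2s^2.$$
Thus $|g'(0)|\le Cb_2s^2\operatorname{Var}\psi$. For small $s$, the minimum of $g$ is therefore attained in $[-1,1]$, and
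$$\inf g\ge g(0)-Cb_2s^4\operatorname{Var}\psi.$$

Put $Q=b_2s^2E\psi^2/2$. Apply (6), using $\operatorname{Var}\psi\le E\psi^2$ and $E\psi^4\le E\psi^2$. For the first variable $U$ in the statement, $Eb(z+U)-b(z)\ge Q(1-Cs^2)$. For the second and third, this difference equals $Q(\kappa+O(s^2))$ and $Q(\kappa^2+O(s^2))$, uniformly in $\kappa\in[0,1]$. Since $1-\kappa=C_0s^2$ and $\kappa-\kappa^2\ge C_0s^2/2$, it suffices to take $C_0$ large and then $s_*$ small. ∎

The last lemma uses the classical decomposition into ridge functions. See Petrushev (1998) and Ongie et al. (2020) for related uses.

**Lemma 6.9.** *Let $g:\mathbb R^p\to\mathbb R$ have Fourier transform supported in the ball of radius $N\ge1$, and Sobolev norm $\|g\|_{H^{(p+1)/2}}\le Q$. Let $r\ge C(N\Lambda)^p$, with $N,Q,r$ polynomially bounded. There is a network $t$ with $r$ nodes such that*
$$\sup_{[0,1]^p}|\eta_t-g|\le1/n,\qquad\|t\|^2\le C\Lambda^2(rN^2+Q^2/r).$$

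*Proof.* Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{p-1}}h_\omega(\omega^\top x)\,d\omega,\qquad h_\omega(z)=c_p\int_{\mathbb R}|\tau|^{p-1}\hat g(\tau\omega)e^{i\tau z}d\tau.$$
The $h_\omega$ are real. By Plancherel's identity and the Cauchy-Schwarz inequality, $\int\|h_\omega'\|_{L^2(\mathbb R)}d\omega\le CQ$.

The Fourier transform of $N\sigma'(N\cdot)$ is at least $\chi(1)$ on $[-N,N]$. Hence $h_\omega'=A_\omega*N\sigma'(N\cdot)$, with $\|A_\omega\|_{L^2}\le C\|h_\omega'\|_{L^2}$. Integrating,
$$h_\omega(z)-h_\omega(0)=\int A_\omega(y)\{\sigma(N(z-y))-\sigma(-Ny)\}\,dy.$$
For $|z|\le\sqrt p$, the range $|y|>C\Lambda$ makes a negligible contribution to $g$. Also, $|g(0)|\le CQ$, and constants are multiples of $\sigma(0)$. Up to negligible error, $g$ is therefore a signed mixture of nodes of total mass at most $CQ\Lambda$. These nodes have slopes of norm at most $N$ and biases of size at most $CN\Lambda$.

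Approximate these nodes by their Chebyshev truncations, which lie in a space of dimension $d\le C(N\Lambda)^p$. Carathéodory's theorem reduces the mixture to $d+1$ nodes, with negligible error and no increase in mass. Finally, split these nodes into copies whose coefficients have size at most $2/r$ times the mass. This uses at most $d+1+r/2\le r$ nodes and gives the norm bound. ∎

### 6.3 Propositions

Condition (B) is assumed throughout this subsection. Let $\mu_{(j)}$ be the vector of prior means of node $j$.

**Proposition 6.10.** *For every $k$, every data set, every $z>0$, and every polynomially bounded network $t$ with $r\le k$ nodes,*
$$\mathcal E+cM\le\sum_i\mathcal L_{z^2}(y_i,\eta_t(x_i))+(k-r)\log\frac{\sqrt{v_*}}z+C\{k+z^2+\mathcal P(t)\}.$$

*Proof.* Define $q$ by pinning $\beta_0$ and the first $r$ nodes at $t$. For $j>r$, let $\gamma_j\sim N(0,I)$ and $\beta_j\sim N(0,s_j'^2)$, where $s_j'=za_j/\sqrt{v_*}$. Given the inner weights, these nodes contribute a centered normal variable with variance at most $z^2$. So
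$$-E_q\log L\le1+\sum_i\mathcal L_{z^2}(y_i,\eta_t(x_i)).$$

For node $j>r$, use the exact expression in (3) for $\beta_j$ and the inequality for $\gamma_j$. Its KL divergence increases by at most
$$C(1+s_j'^2+\|\mu_{(j)}\|^2)-c(m_j^2+s_j^2+w_j)+\log(s_j/s_j'). \tag{7}$$
Moreover,
$$\log(s_j/a_j)\le\log2+\sqrt{(p+1)w_j}\le C+cw_j/2. \tag{8}$$
For the pinned coordinates, the new divergence is at most $C\mathcal P(t)$, and (3) bounds the old divergence from below. Sum these estimates and use $F(\pi^*)\le F(q)$. ∎

In the remaining propositions, assume $k\le n^a$ with $a<1+2/\bar p$. In particular, $k\le n^2$.

**Proposition 6.11.** *With high probability,*
$$v_*\le CS^2,\qquad M\le CnS,\qquad\sup_{x,z}E_*\sigma'(z+\eta(x))\le C/S, \tag{9}$$
*and, if $k>n$,*
$$a_j^2\ge cS^2/k\quad\text{for at least }k/2\text{ nodes}. \tag{10}$$
*Furthermore, let $g:\mathbb R^3\to\mathbb R$ be bounded and Lipschitz, and let $P_n$ be the empirical distribution of the $x_i$. Then*
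$$\iint(P_n-P_X)g(\eta_\theta,\eta_{\theta'},\eta_0)\,d\pi^*(\theta)\,d\pi^*(\theta')=o_P(1). \tag{11}$$

*Proof.* By (4) and Lemma 6.5(3), $u$ belongs to a deterministic class with $H=o(n)$. For a fixed function $h$, the events $\{(2y_i-1)h(x_i)\le0\}$ are independent. Each has probability at least $\sigma(-\|\eta_0\|_\infty)$. Hoeffding's inequality and a union bound show that, with high probability, $(2y_i-1)u(x_i)\le1$ for at least $cn$ indices.

For each such index, Lemma 6.7(2) gives
$$E_*\mathcal L_0(y_i,\eta(x_i))\ge E_*\big(-(2y_i-1)\eta(x_i)\big)_+\ge c\sqrt{v_*}-1.$$
Hence $\mathcal E\ge cn\sqrt{v_*}-n$. Proposition 6.10 with $r=0$, $t=0$ and $z=S$ now yields
$$c\frac{\sqrt{v_*}}S+c\frac M{nS}\le C+\log_+\frac{\sqrt{v_*}}S.$$
This proves the first two bounds in (9). The third is immediate if $k\le n$.

If $k>n$, then $M\le Ck$. Equation (5) and Lemma 6.7(3) give $s_-^{-2}\le C+Cn/(s_-\sqrt k)$. Since $k\le n^2$, it follows that $s_-\ge c\sqrt k/n=cS/\sqrt k$. Lemma 6.7(3) then gives (10) and the last bound in (9).

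Finally, the ball $\|\theta\|^2\le nS\Lambda$ has $\pi^*$-probability at least $1-C/\Lambda$. Its networks form a class with $H=o(n)$. Hoeffding's inequality over pairs of elements of a net proves (11). ∎

Let $w_*\ge1$ be a constant, to be fixed in the next proof. For $r\le k$, set
$$J=\{j>r:w_j\le w_*,\ s_j\le s_*\},\qquad B=\sum_{j=0}^km_j^2+\sum_{j:\,w_j>w_*}w_j,$$
$$\kappa_j=1-C_0s_j^2,\qquad v(x)=\sum_{j\in J}\kappa_js_j^2E_*\psi_j(x)^2+\frac14\sum_{j>r,\ j\notin J}a_j^2.$$
Since $s_j\le Ca_j$ when $w_j\le w_*$,
$$\sum_{j\ge1:\,w_j\le w_*}s_j^2\le Cv_*,\qquad k-|J|\le r+C(B+v_*). \tag{12}$$
For $j\in J$, every fixed moment of $\gamma_j$ is bounded. Also, $s_j^2E_*\psi_j^2\ge a_j^2/2$. Therefore, for every fixed $l$,
$$v(x)\ge\frac14\sum_{j>r}a_j^2,\qquad\|v\|_{C^l}\le C_lv_*. \tag{13}$$

**Proposition 6.12.** *For all $x$ and $z$,*
$$\Delta(x,z):=E_*b(z+\eta(x)-u(x))-\Gamma(z,v(x))\ge0.$$
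*For every polynomially bounded network $t$ with $r$ nodes, possibly depending on the data,*
$$\mathcal E+cB\le\sum_i\mathcal L_{v(x_i)}(y_i,\eta_t(x_i))+C\{v_*+\mathcal P(t)\}.$$

*Proof.* Define a competitor $q$ as follows.

- Pin $\beta_0$ and the first $r$ nodes at $t$.
- For $j\in J$, keep the law of $\gamma_j$ and take $\beta_j\sim N(0,\kappa_j^2s_j^2)$.
- For the other nodes, take $\gamma_j\sim N(0,I)$ and $\beta_j\sim N(0,a_j^2/4)$.

Fix $x$, and let $U_j=\beta_j\psi_j-m_jE_*\psi_j$ under $\pi^*$. For nodes of the first kind, $U_j\succeq0$ by Jensen's inequality. For the second kind, Lemma 6.8 applies. For the third, conditioning on $\xi_j$ gives
$$U_j\succeq s_j\xi_jE_*\psi_j\succeq N(0,a_j^2/4),$$
and this normal variable dominates the new contribution of the node. Summing over the independent nodes,
$$\eta(x)-u(x)\ \text{ under }\pi^*\ \succeq\ N(0,v(x))\ \succeq\ \sum_{j>r}\beta_j\psi_j(x)\ \text{ under }q.$$
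This proves $\Delta\ge0$ and $-E_q\log L\le1+\sum_i\mathcal L_{v(x_i)}(y_i,\eta_t(x_i))$.

For $j\in J$, the KL divergence increases by at most $Cs_j^2+C\|\mu_{(j)}\|^2-cm_j^2$. For a node of the third kind, (7) and (8) bound the increase by
$$C+C\|\mu_{(j)}\|^2-c(m_j^2+w_j),$$
with constants independent of $w_*$. Choose $w_*\ge2C/c$. The constant term is then absorbed by $cw_j/2$ whenever $w_j>w_*$. The remaining nodes of this kind have $s_j>s_*$, so there are at most $Cv_*$ of them by (12).

Treat the pinned coordinates as in Proposition 6.10. Summation and $F(\pi^*)\le F(q)$ finish the proof. ∎

Define $u_0(x)$ as the unique solution of $G(u_0(x),v(x))=f_0(x)$.

**Proposition 6.13.** *Let $r\le k/4$. On the event where (9) and (10) hold, $u_0/S$ lies in a fixed compact subset of $C([0,1]^p)$. It lies in a fixed ball of $C^\alpha$ if $\eta_0$ does. Moreover,*
$$\partial_zG(z,v(x))\le C/S\quad\text{for all }z,\qquad\partial_zG(z,v(x))\ge c/S\quad\text{if }|z-u_0(x)|\le S.$$
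*These sets and constants do not depend on $r$.*

*Proof.* By (9) and (13), $w(x)=v(x)/S^2$ has bounded derivatives of every fixed order. If $k>n$, then (10) and (13) also give $w(x)\ge c$. Consider
$$G(Sz,S^2w)=P(Z/S+\sqrt w\,\xi\le z).$$
If $k\le n$, this equals $E\sigma(z+\sqrt w\xi)$. By the heat equation, it is smooth in $(z,w)$ for $w\in[0,C]$. If $k>n$, it equals $E\Phi((z-Z/S)/\sqrt w)$, where $\Phi$ is the normal distribution function. This is smooth in $(z,w,1/S)$ on $\mathbb R\times[c,C]\times[0,1]$.

In both cases, the derivative in $z$ is positive and bounded. The implicit function theorem expresses $u_0/S$ as a smooth function of $(\eta_0,w)$, with derivatives bounded uniformly over the compact parameter range. The assertions follow from the Arzelà-Ascoli theorem, the chain rule and compactness. ∎

**Proposition 6.14.** *Let $r\le k/4$ be deterministic. With high probability, simultaneously for all polynomially bounded networks $t$ with $r$ nodes,*
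$$\|\hat f-f_0\|_n^2+\frac B{nS}\le C\delta_t^2+C\frac{\|t\|^2+\|\mu\|^2}{nS}+\Lambda^C\frac{r+S^{\bar p/2}}n,$$
*where $\delta_t=\|\eta_t-u_0\|_\infty/S$.*

*Proof.* Work on the event of Proposition 6.11. A subscript $i$ denotes evaluation at $x_i$.

**Step 1: truncation.** Let $\bar u$ be $u$ truncated at $\pm C_2S\Lambda$. Since $v\le CS^2$, the tails of $Z+\sqrt v\,\xi$ give, for large $C_2$,
$$|G(u,v)-G(\bar u,v)|\le1/n,\qquad\mathcal L_v(y,\bar u)\le\mathcal L_v(y,u)+1/n.$$
The second inequality uses $\mathcal L_v(y,z)=E(Z+\sqrt v\xi-(2y-1)z)_+$. Define
$$\Psi_i(z)=\Gamma(z,v_i)-\Gamma(u_{0i},v_i)-f_0(x_i)(z-u_{0i})\ge0.$$
Proposition 6.13 and convexity imply
$$\Psi_i(\eta_t(x_i))\le CS\delta_t^2,\qquad\Psi_i(\bar u_i)\ge\frac{c(\bar u_i-u_{0i})^2}{S\Lambda}. \tag{14}$$
Up to a term free of $z$, $\mathcal L_{v_i}(y_i,z)$ equals $\Psi_i(z)-e_iz$. Also, $\mathcal E=\sum_i\{\mathcal L_{v_i}(y_i,u_i)+\Delta(x_i,u_i)\}$. With $h=\bar u-\eta_t$, Proposition 6.12 therefore gives
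$$\sum_i\{\Delta(x_i,u_i)+\Psi_i(\bar u_i)\}+cB\le\sum_ie_ih_i+C\{nS\delta_t^2+S^2+\mathcal P(t)\}. \tag{15}$$

**Step 2: the stochastic term.** Let $W^2=S\Lambda^3$. The number $\nu$ of nodes with $w_j>W^2$ is at most $B/W^2$. For each value of $\nu$, Lemma 6.5 places $h$ in a deterministic class with
$$H\le W^p\Lambda^C+C(\nu+r+1)\Lambda.$$
For fixed $h$ and $\lambda>0$, Hoeffding's lemma gives
$$P\Big(\sum_ie_ih_i>\lambda\sum_ih_i^2+z/\lambda\Big)\le e^{-z}.$$
Take $\lambda=c'/(S\Lambda)$ and $z=H+3\Lambda$. Apply a union bound over the nets and over $\nu\le k$. For small $c'$, (14) shows that, with high probability,
$$\sum_ie_ih_i\le\frac12\sum_i\Psi_i(\bar u_i)+CnS\delta_t^2+\frac{CB}\Lambda+S\Lambda^C(S^{p/2}+r).$$
The first and third terms are absorbed by the left side of (15).

**Step 3: predictive probabilities.** A nonnegative function $g$ on $\mathbb R$ with $g''\le K$ satisfies $g'^2\le2Kg$. By Proposition 6.13 and (9), this applies to $\Psi_i$ and $\Delta(x_i,\cdot)$ with $K=C/S$. Thus
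$$(G(\bar u_i,v_i)-f_0(x_i))^2\le C\Psi_i(\bar u_i)/S,\qquad(\hat f(x_i)-G(u_i,v_i))^2\le C\Delta(x_i,u_i)/S.$$
Dividing (15) by $nS$ completes the proof. ∎

**Proposition 6.15.** *With high probability,*
$$\|\hat f-f_0\|_2^2\le2\|\hat f-f_0\|_n^2+\Lambda^C\frac{S^{p/2}+B/S}n.$$

*Proof.* Work on the event of Proposition 6.11. Let $\varphi(x,\tau)=E_*e^{i\tau\eta(x)}$. Since $\hat f(x)$ is the probability that $\eta(x)-Z>0$, Fourier inversion gives
$$\hat f(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\varphi(x,\tau)\frac{\chi(\tau)}\tau\,d\tau. \tag{16}$$
Put $T=\Lambda/S$. The range $\tau>T$ contributes $O(n^{-3})$. For $k\le n$, this follows from the decay of $\chi$. For $k>n$, (10) and Lemma 6.7(2) give
$$|\varphi(x,\tau)|\le E_*e^{-\tau^2V(x)/2}\le e^{-c\min(k,\tau^2S^2)}\le e^{-c\Lambda^2}\qquad(\tau\ge T).$$

Keep $W^2=S\Lambda^3$. Call node $j\ge1$ *regular* if $w_j\le W^2$ and $|m_j|+s_j\le c_1/T$, where $c_1$ is a small constant. By (9) and (12), $\sum_js_j^2\le C(S^2+B)$. The number $\nu$ of other nodes therefore satisfies
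$$\nu\le B/W^2+CT^2(S^2+B)\le C\Lambda^2(1+B/S). \tag{17}$$

The function $\varphi$ is a product over nodes. In each regular factor, condition on $\|\gamma_j\|_1\le CW\sqrt\Lambda$. This changes the product negligibly. The resulting factor $\tilde\varphi_j$ is holomorphic for $|\operatorname{Im}x_l|\le c/(W\sqrt\Lambda)$ and $|\tau|\le2T$. On this set, for small $c_1$,
$$|\tilde\varphi_j-1|\le E_*e^{2T|\beta_j|}-1\le1/2.$$
Hence $\log\tilde\varphi_j$ is holomorphic and bounded by one.

On $[0,1]^p\times[0,T]$, the sum of these logarithms is consequently negligibly close to a polynomial in $(x,\tau/T)$. That polynomial has norm at most $k+1$ and lies in a fixed space of dimension at most $W^p\Lambda^C$. The sum has nonpositive real part, and the exponential is 1-Lipschitz on the left half-plane. Each other factor, including that of $\beta_0$, is bounded by one and can be discretized at entropy cost $C\Lambda$.

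For given $\nu$, the possible functions $\varphi$ can thus be partitioned into at most $\exp\{\Lambda^C(W^p+\nu)\}$ sets of negligible diameter on $[0,1]^p\times[0,T]$. The bound $|\operatorname{Im}\varphi|\le\tau E_*|\eta(x)|\le\tau n^C$ controls (16) near zero. So the possible functions $\hat f$ form a deterministic class with $H\le\Lambda^C(W^p+\nu)$.

For fixed $0\le g\le1$, Chernoff's inequality gives $P_Xg\le2P_ng+Cz/n$ with probability at least $1-e^{-z}$. Apply this to $(f-f_0)^2$ for $f$ in the nets, take a union over $\nu\le k$, and use (17). ∎

### 6.4 Theorems and Corollaries

**Proof of Theorem 4.2, parts 1 and 2.** Since $D_n\le1$, we may assume $k\le n$ and $\rho_n\le1$. With $g=\eta_{t_n}-\eta_0$, the bound $b''\le1/4$ gives
$$\log\frac{L_0}{L(t_n)}\le\frac18\sum_ig(x_i)^2-\sum_ie_ig(x_i)=O_P(n\rho_n^2). \tag{18}$$
For part 1, pad $t_n$ with zero nodes and pin all parameters. This gives
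$$\mathcal E\le F(\pi^*)\le-\log L(t_n)+C(k\Lambda+n\rho_n^2).$$
Now apply (18) and Lemma 6.6 with $\lambda=1/2$.

For part 2, use Proposition 6.10 with $t=t_n$ and $z^2=k/n$. Note that $\mathcal L_{z^2}\le\mathcal L_0+z^2/8$. Lemma 6.6 and (18), after absorbing $CM/\Lambda$, give
$$2nD_n+cM\le\frac k2\log_+\frac{nv_*}k+O_P(k+n\rho_n^2+\Lambda^C).$$
By (9) and Lemma 6.7(2), $v_*\le CD_n$ with high probability. The logarithmic term is then at most $nD_n+Ck$. Hence
$$nD_n+M+nv_*=O_P(k+n\rho_n^2+\Lambda^C), \tag{19}$$
which proves part 2. ∎

**Proof of Theorem 4.2, part 3.** The right side of (19) is now $O_P(k)$. Put $h=\eta-\eta_0$.

By Lemma 6.7, the density of $h(x)$ under $\pi^*$ is $O_P(\sqrt{n/k})$, uniformly in $x$. If $\theta\in\mathcal U_{\epsilon_n}$, then (2) implies $|h|\le C\epsilon_n$ on a set of $P_X$-measure at least $1/2$. Fubini's theorem gives $\pi^*(\mathcal U_{\epsilon_n})=O_P(\epsilon_n\sqrt{n/k})$, which is the second assertion.

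For the constant, define $J$ and $v$ with $r=r_n=o(k)$. Set
$$V_J=\sum_{j\in J}s_j^2\psi_j^2,\qquad\Theta=\sum_i\sigma'(\eta_0(x_i))v(x_i).$$
By (13), $v/v_*$ lies in a fixed bounded Lipschitz class. The uniform law of large numbers therefore gives $\Theta=n\int\sigma'(\eta_0)v\,dP_X+o_P(k)$.

**Step 1: $nD_n=\Theta/8+o_P(k)$ and $B=o_P(k)$.** Apply Proposition 6.12 with $t=t_n$. We have $\sum_i|\eta_{t_n}-\eta_0|(x_i)=o_P(n)$ and $nv_*^2=o_P(k)$. Thus (6) and (18) yield
$$\mathcal E+\log L_0+cB\le\Theta/2+o_P(k).$$
Let $\varepsilon=(k/n)^{1/4}$, and define
$$Q_1=nE_*\!\int\sigma'(\eta_0)h^21\{|h|\le\varepsilon\}\,dP_X,\qquad Q_2=nE_*\!\int\min(1,h^2)1\{|h|>\varepsilon\}\,dP_X.$$
Both are $O_P(k)$ by (2). Use Lemma 6.6 with $\lambda=\Lambda^{-1/2}$. Its error term is $o_P(k)$ if $C_1$ is large enough. By (2),
$$Q_1/2+cQ_2+cB\le\Theta/2+o_P(k). \tag{20}$$

For the reverse bound, let $\varepsilon'=(k/n)^{1/3}$. Given the inner weights, $h(x)$ is normal with variance at least $V_J(x)$. Also, $V_J\le Cv_*=o_P(\varepsilon'^2)$. Centering a normal variable and reducing its variance make its absolute value stochastically smaller. Hence, uniformly in $x$,
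$$E_*\min(\varepsilon'^2,h^2)\ge E\min(\varepsilon'^2,V_J\xi^2)\ge(1-o_P(1))E_*V_J.$$

To compare $E_*V_J$ with $v$, we use stationarity. By $D_n=o_P(1)$ and (11),
$$\sum_iE_*|\sigma'(\eta(x_i))-\sigma'(\eta_0(x_i))|=o_P(n). \tag{21}$$
Multiply (5) by $s_j^2$. Lemma 6.7(2) and (21) give $1\ge a_j^2(cn-o_P(n))$, uniformly in $j\ge1$. Therefore
$$\max_{j\ge1}a_j^2+\max_{j\in J}s_j^2=O_P(1/n),\qquad\|v-E_*V_J\|_\infty=O_P\Big(\frac{k-|J|+v_*}n\Big). \tag{22}$$
At this point $k-|J|$ is not yet known to be small, so we include the nodes outside $J$ in the lower bound. The variable
$$V'=V_J+\frac12\sum_{j>r,\,j\notin J}a_j^2I_j$$
satisfies $V'\le V$, $V'\le Cv_*$ and $E_*V'\ge v$. The preceding normal comparison, with $V'$ in place of $V_J$, gives $E_*\min(\varepsilon'^2,h^2)\ge(1-o_P(1))v$. Multiplying by $n\sigma'(\eta_0)$ and integrating,
$$Q_1+(\varepsilon'/\varepsilon)^2Q_2\ge\Theta-o_P(k).$$
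With (20), this gives $Q_1=\Theta+o_P(k)$ and $Q_2+B=o_P(k)$. By (2),
$$nD_n=(1/8+o(1))Q_1+O(Q_2)=\Theta/8+o_P(k).$$

**Step 2: $\Theta=k+o_P(k)$.** Now (12) gives $|J|=k-o_P(k)$. Multiply (5) by $s_j^2$ and sum over $J$ to obtain
$$|J|-\sum_{j\in J}s_j^2/\zeta_j^2=\sum_iE_*[\sigma'(\eta(x_i))V_J(x_i)].$$
The left side is $k+o_P(k)$. By (21), (22) and $V_J\le Cv_*$, the right side is $\Theta+o_P(k)$. ∎

**Proof of Theorem 4.1.** Suppose $k=o(n)$. Sigmoid networks are dense in $C([0,1]^p)$ (Cybenko 1989). Since $k\to\infty$, we can choose $t_n$ growing slowly enough that $\rho_n\to0$. Theorem 4.2(2) and Markov's inequality give consistency.

Conversely, suppose $k\ge c_0n$ along a subsequence. Proposition 6.10 with $r=0$, $t=0$ and $z=1$ gives $cM\le k\log\sqrt{v_*}+Ck$. If $v_*\le1$, then $M\le Ck$, and Lemma 6.7 gives $v_*\ge ck/n$. In either case $v_*\ge c$, so $D_n\ge c$ for every data set. Since $D_n\le\varepsilon^2+\pi^*(\mathcal U_\varepsilon^c)$, consistency fails for small $\varepsilon$. ∎

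**Proof of Theorem 4.3.** Fix $\delta>0$. By density, finitely many networks approximate the compact set of Proposition 6.13 within $\delta$. Pad them to a common width $r$, which is at most $k/4$ for large $n$. Multiplying their output weights by $S$ provides a network $t$ with $\delta_t\le\delta$ and $\|t\|^2\le C_\delta S^2$.

Proposition 6.14 gives $\|\hat f-f_0\|_n^2\le C\delta^2+o(1)$ with high probability, where $C$ does not depend on $\delta$. Hence $\|\hat f-f_0\|_n=o_P(1)$. Apply (11) with
$$g(z,z',z_0)=(\sigma(z)-\sigma(z_0))(\sigma(z')-\sigma(z_0))$$
to get $\|\hat f-f_0\|_2=o_P(1)$, and conclude by (1). ∎

**Proof of Theorem 4.4.** Let
$$N=\min\big\{(nS)^{1/(2\alpha+p+2)},\ c\,k^{1/p}/\Lambda\big\},\qquad r=\lceil C(N\Lambda)^p\rceil.$$
If $N<1$, then $k\le C\Lambda^p$ and the claimed bound is trivial. Otherwise, $r\le k/4$ when $c$ is small.

By Proposition 6.13, $u_0/S$ extends to a function $g$ on $\mathbb R^p$ with bounded $C^\alpha$ norm and fixed compact support. Obtain $g_N$ by multiplying $\hat g$ by a smooth even cutoff at scale $N$, equal to one on the ball of radius $N/2$ and to zero outside radius $N$. The Littlewood-Paley block of $g$ at frequency $2^j$ has supremum norm and $L^2(\mathbb R^p)$ norm at most $C2^{-j\alpha}$. Consequently,
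$$\|g-g_N\|_\infty\le CN^{-\alpha},\qquad\|g_N\|_{H^{(p+1)/2}}\le C\Lambda(1+N^{(p+1)/2-\alpha}).$$
Apply Lemma 6.9 to $Sg_N$, and insert the resulting network in Proposition 6.14. With Proposition 6.15, this gives
$$\|\hat f-f_0\|_2^2\le\Lambda^C\Big\{N^{-2\alpha}+\frac{N^{p+2}+\|\mu\|^2}{nS}+\frac{N^p+S^{\bar p/2}+SN^{1-2\alpha}}n\Big\}.$$
Here $N^p\le N^{p+2}/S+S^{p/2}$. If $\alpha\ge1/2$, then $SN^{1-2\alpha}\le S^{\bar p/2}$. If $p\ge3$, then
$$SN^{1-2\alpha}\le SN\le S^{3/2}+N^3\le S^{p/2}+N^p.$$
Substituting the value of $N$ proves the bound. The constants and exceptional probabilities depend on $\eta_0$ only through its Hölder norm. ∎

**Proof of Corollary 4.5.** Here $S\sim n^{2/(2\alpha+p)}$. The second and third terms in Theorem 4.4 both have order $n^{-2\alpha/(2\alpha+p)}$, and the first is smaller. Apply (1) and Theorem 4.1. ∎

**Proof of Theorem 4.6.** Fix a small $\delta>0$, and put $d_n=n^{-1/p-\delta}$ and $N=n^{1/p+2\delta}$. Call $x_i$ *isolated* if no other design point is within distance $2d_n$. The expected number of non-isolated points is at most $Cn^{1-p\delta}$. With high probability, there are therefore at most $n^{1-\delta}$ of them.

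Let $\phi$ be a smooth function supported in the unit ball with $\phi(0)=1$, and set
$$g(x)=\sum_{x_i\text{ isolated}}(2y_i-1)\,\phi\big((x-x_i)/d_n\big).$$
The summands have disjoint supports. The function $g$ equals $2y_i-1$ at isolated points and zero at the other design points. Its frequency cutoff satisfies $\|g_N\|_{H^{(p+1)/2}}\le CN^{(p+1)/2}$. Also, $\|g-g_N\|_\infty\le C_l(Nd_n)^{-l}$ for every $l$, so this error is negligible.

For $1\le z\le C\sqrt k$, apply Lemma 6.9 to $C_2z\Lambda g_N$ with $r=\lceil C(N\Lambda)^p+zN^{(p-1)/2}\rceil$. Since $a>1+2/p$ and $(p+3)/(2p)<1$, a small enough $\delta$ ensures $r\le k/2$ and
$$\mathcal P(t)\le n+\Lambda^C\big(N^{p+2}+zN^{(p+3)/2}\big)\le C(k+zn^{1-\delta}).$$
For large $C_2$, the loss $\mathcal L_{z^2}(y_i,\eta_t(x_i))$ is at most one at isolated points and at most $Cz$ elsewhere. Proposition 6.10 gives
$$0\le\mathcal E\le(k-r)\log(\sqrt{v_*}/z)+C(k+zn^{1-\delta}).$$
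First take $z=kn^{\delta-1}$, which is admissible for small $\delta$ because $a<2$. This shows $\sqrt{v_*}\ge ckn^{\delta-1}$. Next take $z=\sqrt{v_*}$, which is at most $C\sqrt k$ by Lemma 6.7(1). This shows $\mathcal E\le C\sqrt{v_*}\,n^{1-\delta}$.

Let $z_n=\sqrt{v_*}\,n^{-\delta/2}$, which tends to infinity. Then
$$|y_i-\hat f(x_i)|=E_*\sigma\big(-(2y_i-1)\eta(x_i)\big)\le\frac{E_*\mathcal L_0(y_i,\eta(x_i))}{z_n}+\pi^*(|\eta(x_i)|\le z_n)+e^{-z_n}.$$
The average of the first term is $O(n^{-\delta/2})$. Since $a_j\le C$, Lemma 6.7(2) and Chebyshev's inequality give $\pi^*(V(x_i)<v_*/4)\le C/v_*$. Conditional normality then bounds the second term by $C/v_*+Cn^{-\delta/2}$. The average of the right side therefore tends to zero. ∎
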